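\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{The memory cost of irregular observations:\\ optimal latent dimension for forecasting fractional dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

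\begin{document}
\maketitle

\begin{abstract}
This paper asks how much a recurrent model must remember to forecast a non-Markovian process optimally from irregular observations. Path-dependent neural jump ODEs \citep{krach2022} converge to the conditional expectation, but the size of the state they need has been unknown even for their basic example, fractional Brownian motion. We determine it up to an iterated logarithm. Suppose that each of $N$ grid points is observed independently with probability $p$, that the Hurst parameter is $H\ne1/2$, and that the optimal forecast is required to accuracy $N^{-a}$ with $a>H$. For $p=1$, the necessary and sufficient latent dimension is of order $\log^2N$, at $O(\log N)$ bits per coordinate. For every $p\in(0,1)$ it is at least of order $\log^3N/\log\log N$ and at most of order $\log^3N$. The lower bounds hold for all nonlinear architectures. The upper bound holds for all patterns of incomplete observations of a broad class of Gaussian processes, and improves on the $\log^4N$ numbers stored by a Kalman filter for a Markovian approximation. Thus almost all of the memory of an optimal forecaster is needed for the observation times, although these are independent of the process.
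\end{abstract}

\section{Introduction}\label{sec:intro}
Time series in finance, medicine and the natural sciences are often observed at irregular times, and their dynamics often depend on the distant past. An online forecaster for such data keeps a state, updates it at each observation, and computes its predictions from it. The path-dependent neural jump ODE (PD-NJ-ODE) of \citet{krach2022} has this form. Its state consists of a latent vector and a truncated signature, which together summarise any number of observations in a fixed number of coordinates. When the model is allowed to grow, its output converges to the $L^2$-optimal forecast.

The convergence theorem does not say how large the summary must be. For a completely observed Markov process the last observation is enough. The first real test is the main non-Markovian example of \citet{krach2022}, a fractional Brownian motion (FBM) observed at a random subset of a grid. In their experiment, neither a small signature nor the recurrent state alone performs as well as the two together. We ask what the best possible state is, whatever the architecture.

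There are two natural guesses. To accuracy polynomial in $1/N$, FBM is a sum of $O(\log^2N)$ Ornstein--Uhlenbeck factors. One might hope to store only their conditional means, as is possible with regular observations. With irregular observations, a Kalman filter also stores their conditional covariance matrix, which has $O(\log^4N)$ entries. We show that neither guess is right. The exponent is $3$, see Table~\ref{tab:main}.

\begin{table}[h]
\centering
\caption{Order of the memory needed to forecast FBM to accuracy $N^{-a}$, $a>H$, when each of $N$ grid points is observed with probability $p$. Each latent coordinate holds $O(\log N)$ bits.}
\label{tab:main}
\smallskip
\begin{tabular}{lll}
\toprule
 & bits & latent dimension\\
\midrule
$H=1/2$ & $O(\log N)$ & $O(1)$\\
$H\ne1/2$, \ $p=1$ & $\log^3N$ & $\log^2N$\\
$H\ne1/2$, \ $0<p<1$ & between $\frac{\log^4N}{\log\log N}$ and $\log^4N$ & between $\frac{\log^3N}{\log\log N}$ and $\log^3N$\\
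\bottomrule
\end{tabular}
\end{table}

The exponent jumps as soon as any fixed fraction of the data is missing. It falls back to $2$ if the forecaster may look up the past observation times for free. An optimal forecaster therefore needs far more memory for \emph{when} it observed than for \emph{what} it observed.

The upper bound rests on a screening estimate that is uniform over all observation patterns: after conditioning, the recent and the distant past interact through only $O(\log N)$ channels. For the lower bound we regard missing values as weak scatterers. We hide a long message in a few additional missing values, too few to be distinguished from random ones. Their interaction with a second, known group of missing values leaves a trace in the optimal forecast, from which the message can be read.

\subsection{Related work}
The NJ-ODE was introduced by \citet{herrera2021} and extended to path-dependent dynamics and incomplete observations by \citet{krach2022}. Later work treats noisy and dependent observations \citep{andersson2024}, generation \citep{crowell2025} and function-valued processes \citep{krach2026}. These papers prove convergence and do not quantify the size of the state.

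Markovian representations of FBM go back to \citet{carmona1998}. Their finite-dimensional approximations are a standard tool for rough volatility \citep{abijaber2019}, and $n$ factors achieve an error $e^{-c\sqrt n}$ \citep{bayer2023}. Kalman filters and related recursions for such approximations are widely used for Gaussian process regression with irregular times \citep{hartikainen2010,foreman2017}. They propagate an $n\times n$ matrix.

The closest work on lower bounds concerns linear recurrences. \citet{li2021} show that long memory makes linear recurrent networks costly. \citet{song2026} bounds from both sides the forecast risk of an $r$-dimensional linear state in a regularly sampled fractional model, using exponential quadrature and the Hankel spectrum. The second row of Table~\ref{tab:main} is a nonlinear counterpart of that result. Our main contribution is the third row. A Hankel argument for a fixed observation pattern cannot give it, because every fixed pattern can be handled in dimension $O(\log^2N)$.

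Our screening estimate is related to the screening effect in kriging \citep{stein2002} and to hierarchical approximations of inverse elliptic operators \citep{bebendorf2003,karkulik2019}. We need a rank that is linear in the logarithm of the accuracy, on arbitrary subsets of the grid. We borrow several tools: conjugation by exponential and polynomial weights \citep{combes1973,jaffard1990}, the realisation of matrices with low-rank corners \citep{dewilde1998}, communication arguments for streaming lower bounds \citep{alon1999}, and the idea of random self-reduction \citep{blum1993}. The use of a known reference wave is the principle of holography \citep{gabor1948}.

\subsection{Outline of the work}
Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:model} defines the memory of a forecaster. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:latent} translates both into statements about the latent dimension of the PD-NJ-ODE. Section~\ref{sec:examples} lists processes to which the upper bound applies.

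\section{Problem setting}\label{sec:setting}

\subsection{Stochastic process, observation times and observation mask}
Let $X=(X_t)_{t\in[0,1]}$ be a centred Gaussian process in $\R^{d_X}$ and let $\T_N:=\{1/N,2/N,\dots,1\}$. A \emph{design} is a set $E\subseteq\T_N\times\{1,\dots,d_X\}$, where $(t,j)\in E$ means that coordinate $j$ is observed at time $t$. It encodes both the observation times and the masks. An \emph{observation framework} is a random design independent of $X$. For $d_X=1$, \emph{Bernoulli$(p)$ sampling} observes each grid point independently with probability $p$. This is the scheme used for the synthetic datasets of \citet{krach2022}.

\subsection{Notation and assumptions on the process $X$}
We write $\Sigma(t,s):=\E[X_tX_s^\top]$, and $\Sigma_{EE'}$ for the covariance matrix between $X_E$ and $X_{E'}$. Matrix norms are operator norms. Throughout,
\[K:=\log N,\]
and $N$ is large in terms of all constants. The positive constants $c,C$ may change from line to line and never depend on $N$ or on the design. We often use an auxiliary accuracy $N^{-A}$. Constants in ranks and bit counts may depend on $A$, but the exponent in $N^{C}$ does not.

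\begin{assumption}\label{ass:1}
$X$ is stationary ($\iota=0$), or starts at $0$ and has stationary increments ($\iota=1$), with
\[\Sigma(t,s)=\int_\R(e^{i\xi t}-\iota)(e^{-i\xi s}-\iota)f(\xi)\,d\xi\]
for a positive semidefinite spectral density $f$. There are $\Omega\ge1$, $c_0>0$ and $1<\alpha_1\le\alpha_2$ such that $f$ extends holomorphically to a neighbourhood of $\{|\Re\xi|\ge\Omega,\ |\Im\xi|\le c_0|\Re\xi|\}$, and on this set
\[\|f(\xi)\|\le C|\xi|^{-\alpha_1},\qquad f(\xi)+f(\xi)^*\succeq c|\xi|^{-\alpha_2}I.\]
\end{assumption}

FBM satisfies this assumption with $\iota=1$ and $f(\xi)$ proportional to $|\xi|^{-2H-1}$.

\subsection{Optimal approximation}
The $L^2$-optimal forecast of $X_t$ from the observations made before time $t$ is
\[\hat X_{t-}:=\E\bigl[X_t\bigm|(s,j,X_{s,j}):(s,j)\in E,\ s<t\bigr].\]
It is the left limit of the conditional expectation process, the quantity that is approximated in the convergence theorems of \citet{krach2022}.

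\section{Forecasters with finite memory}\label{sec:model}

\subsection{Recall: path-dependent neural jump ODE}
The PD-NJ-ODE has a latent vector in $\R^{d_H}$, which follows a neural ODE between observations and is updated by a jump network at each observation. A readout network turns it into a forecast. The ODE and the jump network also receive a truncated signature and a few running statistics of the observations. All of these are updated recursively, and we call their collection the \emph{state}. Since the flow between observations is deterministic, it can be absorbed into the jump map and the readout. This leads to the following definition, which is independent of the architecture.

\subsection{The memory of a forecaster}
\begin{definition}\label{def:forecaster}
A \emph{forecaster} consists of a state space $\mathcal Z$, an initial state, and measurable maps $\rho$ and $g$. When $X$ is observed at time $t$ with mask $M$, the state $Z$ is replaced by $\rho(Z,t,M,M\odot X_t)$. The forecast at time $t$ is $Y_t:=g(Z,t)$, where $Z$ is the state after the last observation before $t$. The forecaster \emph{uses $B$ bits} if $|\mathcal Z|\le2^B$. It is \emph{$\varepsilon$-optimal} for an observation framework if
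\[\max_{t\in\T_N}\E\bigl[|Y_t-\hat X_{t-}|_2^2\bigr]\le\varepsilon^2.\]
\end{definition}

The maps $\rho$ and $g$ may depend on $N$, on the law of $X$ and on the law of the design. Their complexity is not restricted.

\section{Memory guarantees}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:1} hold and let $a>0$. There is a forecaster that uses $O(\log^4N)$ bits and is $N^{-a}$-optimal for every observation framework. If $\rho$ and $g$ are also given the past observation times and masks, in particular if the design is deterministic, then $O(\log^3N)$ bits suffice.
\end{theorem}

We prepare the proof with three lemmas. They use the decomposition
\begin{equation}\label{eq:split}
\Sigma(t,s)=\Sigma_1(t-s)-\iota\Sigma_1(t)-\iota\Sigma_1(-s)+\Sigma_0(t,s),\qquad\Sigma_1(v):=\int_{|\xi|\ge\Omega}e^{i\xi v}f(\xi)\,d\xi,
\end{equation}
in which $\Sigma_0$ is entire in both variables.

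\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
\item For every design $E$, the eigenvalues of $\Sigma_{EE}$ lie in $[N^{-C},N^C]$. The same holds for its Schur complements.
\item Let $A>0$, let $t$ range over a subinterval of $[0,1]$ of length at most $2\ell$, and let $s\in[0,1]$ have distance at least $\ell$ from it. Then $\Sigma(t,s)=\sum_jU_j(t)V_j(s)+O(N^{-A})$, with $O(K)$ terms and $\|U_j\|,\|V_j\|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $y\in\C^E$ let $\hat y(\xi):=\sum_te^{-i\xi t}y_t\in\C^{d_X}$. Then
\[y^*\Sigma_{EE}y=\int(\hat y(\xi)-\iota\hat y(0))^*f(\xi)(\hat y(\xi)-\iota\hat y(0))\,d\xi.\]
Restricting the integral to one period $[\Omega,\Omega+2\pi N]$ and using Parseval's identity gives the lower bound. The upper bound holds because the entries are bounded. The inverse of a Schur complement is a principal submatrix of $\Sigma_{EE}^{-1}$.

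(ii) For $v>0$, move the contour in $\Sigma_1(v)$ to the rays $\xi=\pm(\Omega+y)+ic_0y$, $y\ge0$. There $|e^{i\xi v}|\le e^{\Omega|v|}$ whenever $|\Im v|\le c_0\Re v$. So $\Sigma_1$ extends holomorphically to this sector and is bounded on its bounded subsets. The case $v<0$ is symmetric. Divide the interval into $O(1)$ pieces, each contained in the concentric half of a disc on which $t\mapsto\Sigma_1(t-s)+\Sigma_0(t,s)$ is holomorphic and bounded uniformly in $s$. On each piece take the Taylor polynomial of degree $O(K)$. The other two terms of \eqref{eq:split} already have product form.
\end{proof}

Fix $T\in\T_N$ and call $T+1/N-s$ the \emph{age} of a grid point $s\le T$. Let block $i\ge0$ consist of the indices with age in $[2^i/N,2^{i+1}/N)$. Applying Lemma~\ref{lem:basic}(ii) to each block gives
\begin{equation}\label{eq:UV}
\|\Sigma_{\le T,>T}-UV\|\le N^{C-A},\qquad\|U\|,\|V\|\le N^C,
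\end{equation}
where $U$ is block diagonal, with $O(K)$ blocks of $O(K)$ columns each. In particular, $UV$ has rank $O(K^2)$.

\subsection{Screening for arbitrary designs}

\begin{lemma}\label{lem:screening}
Let $A>0$, $\ell\in[1/N,1]$, and let $E$ be any design up to time $T$. The submatrix of $\Sigma_{EE}^{-1}$ with rows of age less than $\ell$ and columns of age at least $2\ell$ is within $N^{-A}$ of a matrix of rank $O(K)$.
\end{lemma}

\begin{proof}
Assume first that all ages in $E$ are less than $3\ell$. Let $\theta:=A'K/\ell$, with $A'$ to be chosen, and $\Xi:=\Omega+\theta/c_0$. Deform the contour in $\Sigma_1$ so that it follows the segments between $\pm\Omega$ and $\pm\Xi+i\theta$ and then runs horizontally. For real $v$ this gives
\[\Sigma_1(v)=e^{-\theta v}\int_{|\xi|\ge\Xi}e^{i\xi v}f(\xi+i\theta)\,d\xi+\sigma(v),\]
where $\sigma$ is entire and $\|\sigma(v)\|\le Ce^{(\Xi+\theta)|v|}$. Accordingly,
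\[\Sigma_{EE}=D^{-1}\Phi D+\Psi,\]
where $D:=\operatorname{diag}(e^{\theta t})$, $\Phi$ is the matrix of the integral at $v=t-s$, and $\Psi$ collects $\sigma(t-s)$ and the last three terms of \eqref{eq:split}.

We have $\Re y^*\Phi y=\int_{|\xi|\ge\Xi}\Re\bigl(\hat y(\xi)^*f(\xi+i\theta)\hat y(\xi)\bigr)d\xi$. The integrand is nonnegative by Assumption~\ref{ass:1}, and $\Xi+\theta\le N^2$. Integrating over one period gives $\Re y^*\Phi y\ge N^{-C}|y|_2^2$, so $\|\Phi^{-1}\|\le N^C$. Now
\[\Sigma_{EE}^{-1}=D^{-1}\Phi^{-1}D-D^{-1}\Phi^{-1}D\,\Psi\,\Sigma_{EE}^{-1}.\]
On the submatrix in question $t-s\ge\ell$, so the first term has norm at most $N^Ce^{-\theta\ell}=N^{C-A'}$ there. We choose $A'$ to make this at most $N^{-A}/2$. In the second term, the two factors around $\Psi$ have norm at most $N^{C+3A'}$. Since $(\Xi+\theta)\ell=O(K)$, a Taylor expansion in $t$ approximates $\Psi$ to any prescribed negative power of $N$ by a matrix of rank $O(K)$. This proves the claim in the present case.

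For general $E$, split it into the set $W$ of indices of age less than $3\ell$ and the rest $O$. With $P:=\Sigma_{EE}^{-1}$ we have
\[P_{W\cdot}=\Sigma_{WW}^{-1}\bigl(I_{W\cdot}-\Sigma_{WO}P_{O\cdot}\bigr).\]
Restrict to rows of age less than $\ell$ and columns of age at least $2\ell$. Split the summation index in $W$ according to whether its age is at least $2\ell$. If it is, the first case applies to the factor $\Sigma_{WW}^{-1}$. If it is not, the identity matrix does not contribute and Lemma~\ref{lem:basic}(ii) applies to the factor $\Sigma_{WO}$. All other factors have norm at most $N^C$, and $A$ was arbitrary.
\end{proof}

\subsection{Counting conditional covariances}
For a design $E$ up to time $T$, let $\Sigma^E:=\Sigma_{>T,>T}-\Sigma_{>T,E}\Sigma_{EE}^{-1}\Sigma_{E,>T}$ be the conditional covariance of the future.

\begin{lemma}\label{lem:cover}
For all $A>0$ and $T$ there is a family $\mathcal E_T$ of $e^{O(K^4)}$ designs up to time $T$ such that every $\Sigma^E$ is within $N^{-A}$ of $\Sigma^{E'}$ for some $E'\in\mathcal E_T$.
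\end{lemma}

\begin{proof}
Let $U_E$ consist of the rows of $U$ in $E$, and let $G:=U_E^\top\Sigma_{EE}^{-1}U_E$, with blocks $G_{ij}$. By \eqref{eq:UV}, the symmetric matrix $G$ determines $\Sigma^E$ up to $N^{C-A}$. Apply Lemma~\ref{lem:screening} with $\ell=2^{i+1}/N$, and recall that block $i+1$ has only $O(K)$ columns. We obtain matrices $O_i$ with $O(K)$ orthonormal columns such that
\[\|G_{\le i,>i}(I-O_iO_i^\top)\|\le N^{C-A}.\]
Let $\pi_j$ and $\pi_j'$ be the coordinate inclusions with $G_{i,>j}=G_{i,\ge j}\pi_j$ and $G_{ij}=G_{i,\ge j}\pi_j'$. For $i<j$, insert the projections $O_lO_l^\top$ for $l=j-1,\dots,i$ in turn. Each insertion costs at most $N^{C-A}$, because $G_{i,>l}$ is part of $G_{\le l,>l}$ and all factors to its right are contractions. Hence
\[\bigl\|G_{ij}-(G_{i,>i}O_i)(O_i^\top\pi_{i+1}O_{i+1})\cdots(O_{j-2}^\top\pi_{j-1}O_{j-1})(O_{j-1}^\top\pi_j')\bigr\|\le(j-i)N^{C-A}.\]
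Only $O(K)$ different brackets occur as $i$ and $j$ vary. We pad them with zeros to a fixed size $O(K)\times O(K)$. Together with the blocks $G_{ii}$ they have $O(K^3)$ entries, each bounded by $N^C$. All brackets of a product except the first are contractions. So if these entries agree up to $N^{-A}$ for two designs, their matrices $G$ agree up to $N^{C-A}$. Choose one design for each occurring vector of rounded entries. Since $A$ was arbitrary, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal M_T:=\{\Sigma_{>T,\le T}\,y:|y|_2\le TN^{C_0}\}$, where $C_0$ is fixed below. By \eqref{eq:UV}, this set contains an $N^{-A}$-net with $e^{O(K^3)}$ elements. A state is a triple $(T,\mu,E')$ with $\mu$ in this net and $E'\in\mathcal E_T$. It represents the belief that $X_{>T}$ has law $\mathcal N(\mu,\Sigma^{E'})$, and the forecast is $Y_t:=\mu_t$. The initial state is $(0,0,\emptyset)$. There are $e^{O(K^4)}$ states.

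Suppose that the values $x$ are observed on an index set $O$ at time $T'>T$. Conditioning the belief gives the covariance $\Sigma^{E'\cup O}$ and the mean
\[\mu+\bigl(\Sigma_{\cdot O}-\Sigma_{\cdot E'}\Sigma_{E'E'}^{-1}\Sigma_{E'O}\bigr)\bigl(\Sigma^{E'}_{OO}\bigr)^{-1}(x-\mu_O)\]
on the indices after $T'$. If $|x-\mu_O|_2\le N$, the coefficient vector $y$ changes by at most $N^C$. We choose $C_0$ such that the new mean then lies in $\mathcal M_{T'}$, and replace it by the nearest point of the net. Otherwise we choose any point of the net. We also replace $E'\cup O$ by its representative in $\mathcal E_{T'}$. By Lemma~\ref{lem:basic}(i) and Pinsker's inequality, in the first case this changes the belief by at most $N^{C-A}$ in total variation. Under the old belief, the second case has probability at most $Ce^{-cN^2}$.

Fix a design and a time $t$ preceded by $j$ observation times. For $0\le i\le j$, define a law $\P_i$ for these $j$ observations and $X_t$ as follows. Draw each of the first $i$ observations from the current belief and update the state. Then draw all remaining variables jointly from the $i$th belief. The law $\P_0$ is the true one, and consecutive laws differ by at most $N^{C-A}$ in total variation. The same bound therefore holds for $\P_0$ and $\P_j$.

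Under $\P_j$, the conditional mean of $X_t$ given the observations is $Y_t$. So the variable $(Y_t-\hat X_{t-})^\top(Y_t-X_t)$ has mean $0$ under $\P_j$, and mean $\E|Y_t-\hat X_{t-}|_2^2$ under $\P_0$. Its second moment is at most $N^C$ under both laws. Indeed, all beliefs have mean and covariance bounded by $N^C$, and $\hat X_{t-}$ is linear in the observations with coefficients bounded by $N^C$. The Cauchy--Schwarz inequality gives $\E|Y_t-\hat X_{t-}|_2^2\le N^{C-A/2}$. We take $A$ large and average over the design.

If the past design is available, we use it in place of $E'$ and store only $(T,\mu)$.
\end{proof}

\section{Lower bounds for fractional Brownian motion}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $X$ be an FBM with Hurst parameter $H\in(0,1)\setminus\{1/2\}$, let $a>H$ and $p\in(0,1]$. There is $c>0$ such that, for all large $N$, every forecaster that is $N^{-a}$-optimal for Bernoulli$(p)$ sampling uses at least
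\[c\,\frac{\log^4N}{\log\log N}\ \text{ bits if }p<1,\qquad\text{and}\qquad c\log^3N\ \text{ bits if }p=1.\]
\end{theorem}

\begin{rem}
If $H=1/2$ or $a<H$, then the rounded last observation is $N^{-a}$-optimal for large $N$, so $O(\log N)$ bits suffice.
\end{rem}

In this section $X$ is a two-sided FBM and time is measured in grid steps. By self-similarity, a forecaster as in the theorem becomes a forecaster for $X_1,\dots,X_N$ with error $N^{H-a}$. It is also a forecaster for every shorter horizon. After replacing $N$ by a small power of itself, it is enough to treat
\begin{equation}\label{eq:parameters}
\varepsilon=N^{-A_0},\qquad N=R^{20},\qquad R=\lceil e^{A_1L}\rceil,
\end{equation}
where $L$ is a large integer and $A_0,A_1$ are constants chosen below. In particular $K$ and $L$ are of the same order. We put
\[T:=\lfloor N/2\rfloor,\qquad\gamma:=2H+2\in(2,4).\]
We fix $b\in(\gamma/2,\gamma-1)$ and $\delta\in(0,1)$ with $2b(1-\delta)\ge\gamma+\delta$, and set $r:=\lceil R^{1-\delta}\rceil$. We write $x\lesssim y$ for $x\le K^Cy$.

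\subsection{Missing values as scatterers}
On the integers,
\[\Sigma(t,s)=\frac1{2\pi}\int_{-\pi}^\pi(e^{it\xi}-1)(e^{-is\xi}-1)f_*(\xi)\,d\xi,\qquad f_*(\xi)=c_H\sum_{k\in\Z}|\xi+2\pi k|^{1-\gamma}.\]
Let $Q(v):=\frac1{2\pi}\int_{-\pi}^\pi e^{iv\xi}f_*(\xi)^{-1}d\xi$, and let $Q$ also denote convolution with this sequence on $\ell^2(\Z)$. Call $F\subset\Z$ \emph{thin} if it contains no more than $K^2$ consecutive integers.

\begin{lemma}\label{lem:Q}
We have $\sum_vQ(v)=0$ and $Q(v)=q|v|^{-\gamma}+O(|v|^{-\gamma-1})$ for some $q\ne0$. If $h$ is supported on a thin set, then $|h|_2^2\lesssim\langle h,Qh\rangle$.
\end{lemma}

\begin{proof}
Let $\alpha:=\gamma-1\in(1,3)\setminus\{2\}$. The periodic function $1/f_*$ vanishes at $0$ and is smooth elsewhere. Near $0$ it equals $c_H^{-1}|\xi|^\alpha$ plus a remainder whose $j$th derivative is $O(|\xi|^{2\alpha-j})$. By dyadic decomposition, the remainder has Fourier coefficients $O(|v|^{-1-2\alpha})$. The main term gives $q=-\Gamma(\alpha+1)\sin(\pi\alpha/2)/(\pi c_H)$.

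Since $1/f_*\ge c|1-e^{i\xi}|^4$, we have $\langle h,Qh\rangle\ge c|\nabla^2h|_2^2$, where $\nabla$ is the difference operator. On a thin set $|h|_2\le K^2|\nabla h|_2$, and always $|\nabla h|_2^2\le|h|_2|\nabla^2h|_2$.
\end{proof}

Let $F$ be thin; it will be the set of missing values. For $s\notin F$, let $h_s$ minimise $\langle h,Qh\rangle$ over $h\in\1_{\{s\}}+\ell^2(F)$, so that $Qh_s=0$ on $F$. Then
\[Q^F(s,s'):=\langle h_s,Qh_{s'}\rangle\]
is the Schur complement of $Q_{FF}$ in $Q$. Let $\tilde h_s$ be the minimiser with $F$ replaced by $F\cap[s-r,s+r]$, and define the local quantities
\[\eta(s):=\sum_t\tilde h_s(t),\qquad d(s):=\langle\tilde h_s,Q\tilde h_s\rangle,\qquad\kappa(s):=\eta(s)^2/d(s).\]
For $s\in F$ we set $h_s,\tilde h_s,\eta(s)$ and $\kappa(s)$ to zero.

\begin{lemma}\label{lem:local}
Let $F$ be thin and $s,s'\notin F$.
\begin{enumerate}[label=(\roman*)]
\item We have $|\eta(s)|\lesssim1$, $\ 1\lesssim d(s)\le Q(0)$, $\ |Q^F(s,s)-d(s)|\lesssim r^{-2b}$ and $|h_s-\tilde h_s|_1\lesssim r^{1/2-b}$.
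\item If $|s-s'|\ge4r$, then $\bigl|Q^F(s,s')-q\,\eta(s)\eta(s')|s-s'|^{-\gamma}\bigr|\lesssim r|s-s'|^{-\gamma-1}+r^{-2b}$.
\item If $0\notin F$, $E=\{1,\dots,N\}\setminus F$ and $s,s'\in[N/4,3N/4]$, then $|\Sigma_{EE}^{-1}(s,s')-Q^F(s,s')|\lesssim1/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\epsilon\in(0,1)$, let $\lambda$ be multiplication by $(1+\epsilon|t-s|)^b$. Since $1<b<\gamma-1$,
\[\|\lambda Q\lambda^{-1}-Q\|\le\sum_v|Q(v)|\bigl((1+\epsilon|v|)^b-1\bigr)\le C\epsilon.\]
For $\epsilon=K^{-C}$, Lemma~\ref{lem:Q} and a Neumann series give $\|\lambda Q_{FF}^{-1}\lambda^{-1}\|\lesssim1$, wherever the weight is centred. In particular, the rows of $Q_{FF}^{-1}$ have $\ell^1$-norm $\lesssim1$. As $h_s=\1_{\{s\}}-Q_{FF}^{-1}Q_{Fs}$, we also obtain
\begin{equation}\label{eq:weighted}
\sum_t(1+|t-s|)^{2b}h(t)^2\lesssim1\qquad\text{for }h\in\{h_s,\tilde h_s,Qh_s\}.
\end{equation}
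Let $e_s:=\tilde h_s-h_s\in\ell^2(F)$. Since $Qh_s$ and $Qh_{s'}$ vanish on $F$,
\begin{equation}\label{eq:pythagoras}
\langle\tilde h_s,Q\tilde h_{s'}\rangle=Q^F(s,s')+\langle e_s,Qe_{s'}\rangle.
\end{equation}
For the same reason, $\tilde h_s$ is the best approximation of $h_s$ in the energy $\langle\cdot,Q\cdot\rangle$ among its competitors. One competitor is the restriction of $h_s$ to $[s-r,s+r]$. So \eqref{eq:weighted} and Lemma~\ref{lem:Q} give $|e_s|_2\lesssim r^{-b}$, and then $|e_s|_1\lesssim r^{1/2-b}$. The lower bound for $d(s)$ follows as in Lemma~\ref{lem:Q}, because $\tilde h_s(s)=1$ and $F\cup\{s\}$ contains at most $2K^2+1$ consecutive integers. This proves (i). For (ii), use \eqref{eq:pythagoras} and note that $Q(t-t')=q|s-s'|^{-\gamma}+O(r|s-s'|^{-\gamma-1})$ on the supports of $\tilde h_s$ and $\tilde h_{s'}$.

For (iii), let $V_s:=\sum_{u\in\Z}(Qh_s)(u)X_u$. The series converges in $L^2$ by \eqref{eq:weighted}, since $b>H+1$. The spectral representation gives $\Cov(V_s,X_t)=h_s(t)-h_s(0)=h_s(t)$. Hence $\Cov(V_s,V_{s'})=Q^F(s,s')$, and $\Cov(V_s,X_t)=\1_{\{s=t\}}$ for $t\in E$. Let $\Pi$ be the orthogonal projection onto the span of $X_E$. Then $(\Pi V_s)_{s\in E}$ is the basis dual to $X_E$, so its Gram matrix is $\Sigma_{EE}^{-1}$. Finally, since $Qh_s=0$ on $F$,
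\[\|V_s-\Pi V_s\|_{L^2}\le\sum_{u\notin[0,N]}|(Qh_s)(u)|\,|u|^H\lesssim N^{H+1/2-b}\le N^{-1/2}.\qedhere\]
\end{proof}

Now let $p<1$, and let $F^\circ$ contain each integer independently with probability $1-p$. Remove from it every maximal run of more than $K^2/3$ consecutive integers. The result $F^\infty$ is thin and stationary, and with probability $1-o(1)$ it agrees with $F^\circ$ on $[1,N]$.

\begin{lemma}\label{lem:stationary}
For $F=F^\infty$, the pairs $(\eta(s),\kappa(s))$ at sites with mutual distances at least $4r$ are i.i.d., and $\bar\kappa:=\E\kappa(0)\ge c$. With probability $1-o(1)$, every point of $[1,N]$ is at distance $\lesssim r$ from a site $s$ with $\eta(s)\ge1/2$.
\end{lemma}

\begin{proof}
The pair at $s$ depends only on $F^\circ$ within distance $r+K^2$ of $s$, which gives the first claim. Next, $\sum_sh_s(t)=1$ for every $t$. This is clear for $t\notin F$. For $t\in F$ it follows from $\sum_vQ(v)=0$, which gives
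\[\sum_{s\notin F}h_s(t)=-\sum_{s\notin F}(Q_{FF}^{-1}Q_{Fs})(t)=\sum_{s\in F}(Q_{FF}^{-1}Q_{Fs})(t)=1.\]
All sums converge absolutely. By stationarity, $\E\sum_th_0(t)=\E\sum_sh_s(0)=1$. Lemma~\ref{lem:local}(i) now yields $\E\eta(0)=1+o(1)$, and $\bar\kappa\ge(\E\eta(0))^2/Q(0)\ge c$. Since $\eta\lesssim1$, we also get $\P(\eta(0)\ge1/2)\ge K^{-C}$. The last claim follows from independence and a union bound.
\end{proof}

\subsection{Reading the precision matrix from the state}
Fix a forecaster. Call a pair $(E,X_{\le T})$ \emph{good} if
\[\sum_{t\le N}\E\bigl[|Y_t-\hat X_{t-}|^2\bigm|E,X_{\le T}\bigr]\le N^2\varepsilon^2,\qquad X_{\le T}:=(X_1,\dots,X_T).\]
If the forecaster is $\varepsilon$-optimal, then by Markov's inequality the pair is good with probability at least $1-1/N$. Let $E^+:=E\cap(T,N]$, and let $P$ be the $E^+\times E^+$ block of $\Sigma_{EE}^{-1}$.

\begin{lemma}\label{lem:read}
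Let $A_0$ be large enough and let the pair be good. Then $P$ can be computed to within $1/N$ from $E^+$, $X_{\le T}$, the state at time $T$, and $O(K^3)$ further bits.
\end{lemma}

\begin{proof}
We have $P=\Lambda^\top D\Lambda$. Here row $x$ of the unit lower triangular matrix $\Lambda$ holds the coefficients of $X_{E^+}$ in the innovation $X_x-\hat X_{x-}$, and $D$ is the diagonal matrix of inverse innovation variances. The matrices $P,\Lambda,D$ and their inverses have norm at most $N^C$.

Given $X_{\le T}$, the vector $X_{E^+}$ has a known Gaussian law with covariance at least $N^{-C}I$. Given the state at time $T$, each $Y_x$ with $x\in E^+$ is a known function of $X_{E^+}$. It is within $N\varepsilon$ in $L^2$ of $\hat X_{x-}$, which is affine in $X_{E^+}$. Projecting $Y_x$ onto the affine functions therefore gives $\Lambda$ to within $N^C\varepsilon$.

By a fixed rule, choose a design with the same future $E^+$ whose factor $\Lambda'$ is consistent with this information. Let $P'=\Lambda'^\top D'\Lambda'$ be its matrix. Then
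\[\|\Lambda^\top(D-D')\Lambda-(P-P')\|\le N^C\varepsilon.\]
The matrices $P^{-1}$ and $P'^{-1}$ are conditional covariances of $X_{E^+}$ given two designs up to time $T$. By \eqref{eq:UV}, their difference is within $\varepsilon$ of a matrix of rank $O(K^2)$. So $P-P'=P(P'^{-1}-P^{-1})P'$, and with it $D-D'$, is within $N^C\varepsilon$ of such a matrix. As $D-D'$ is diagonal, only $O(K^2)$ of its entries exceed $N^C\varepsilon$ in modulus. The further bits give their positions, and their values to within $\varepsilon$. This determines $P$ to within $N^{C-A_0}$.
\end{proof}

\subsection{A code carried by pairs of scatterers}
The next two lemmas are deterministic. Let $\bar u:=6\pi L$ and $\varpi(z):=(2\cosh(z/2))^{-\gamma}$, so that
\begin{equation}\label{eq:cosh}
(e^z+e^u)^{-\gamma}=e^{-\gamma(z+u)/2}\varpi(z-u).
\end{equation}

\begin{lemma}\label{lem:deconv}
For every $C_1$ there is $C_2$ such that the following holds for $k\in\{1,2\}$ and large $L$. Let $\chi:\R^k\to\C$ be integrable and continuous with $|\hat\chi(\xi)|\le e^{C_1L-|\xi|_1}$. Let $\nu$ be a signed measure on $[0,\bar u]^k$ of total variation at most $e^{C_1L}$. Then $\int\chi\,d\nu$ can be computed to within $e^{-20L}$ from any measurable function that is within $e^{-C_2L}$ of $\varpi^{\otimes k}*\nu$ on $[-C_2L,C_2L]^k$.
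\end{lemma}

\begin{proof}
By the beta integral and Stirling's formula, $\hat\varpi(\xi)=|\Gamma(\gamma/2+i\xi)|^2/\Gamma(\gamma)\ge ce^{-\pi|\xi|}$. Define $\psi$ by $\hat\psi:=\hat\chi/\hat\varpi^{\otimes k}$ on $\{|\xi|_1\le C'L\}$ and $\hat\psi:=0$ elsewhere. If $C'$ is large, then $\|\chi-\varpi^{\otimes k}*\psi\|_\infty\le e^{-(C_1+21)L}$, and $\|\psi\|_\infty\le e^{C''L}$ for some $C''$. Hence $\int\chi\,d\nu$ is within $e^{-21L}$ of $\int\psi\cdot(\varpi^{\otimes k}*\nu)$. Since $\varpi(z)\le e^{-|z|}$, restricting this integral to the cube and inserting the given function costs at most $e^{-21L}$ when $C_2$ is large.
\end{proof}

Let $J:=\lfloor L/\log L\rfloor$ and $\mathcal A:=e^{-2L}\{0,1,\dots,\lfloor e^L\rfloor\}$. A \emph{message} is an array $m=(m_{j,l})\in\mathcal A^{J\times L^2}$, so there are at least $e^{JL^3}$ messages. With $\omega_j:=80Lj$, define on $[0,\bar u]$ the \emph{reference} and the \emph{signal} density
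\[\mu_*(u):=\frac1{\bar u}\Bigl(1+\frac1J\sum_{j=1}^J\cos(\omega_ju)\Bigr),\qquad\mu_m(u):=\frac1{\bar u}\Bigl(1+\sum_{j=1}^J\sum_{l=1}^{L^2}m_{j,l}\cos\bigl((\omega_j+l/L)u\bigr)\Bigr).\]
Both are probability densities bounded by $1$. Let $\phi(z):=\sqrt{20L/\pi}\,e^{-20Lz^2}$, and define the entire functions
\[W:=\1_{[-3,3]}*\phi,\qquad\varphi_l(w):=\frac1{2\pi L}\int_{2\pi L}^{4\pi L}e^{-ily/L}\phi(w-y)\,dy.\]
With $w:=(u+u')/2$, $v:=u-u'$ and $\beta:=4-\gamma\in(0,2)$, our test functions are
\[\tau_{k,l}(u,u'):=\varphi_l(w)\,|v|^{\beta+2k}\,W(v),\qquad0\le k<J,\quad1\le l\le L^2.\]
They are symmetric and bounded by $C^J\le e^L$.

\begin{lemma}\label{lem:code}
The message $m$ is determined by the numbers $I_{k,l}:=\iint\tau_{k,l}(u,u')\mu_*(u)\mu_m(u')\,du\,du'$, even if each is known only to within $e^{-19L}$.
\end{lemma}

\begin{proof}
Extend the densities periodically and integrate over $\R^2$. By the Gaussian tails of $\varphi_l$ and $W$, this changes $I_{k,l}$ by less than $e^{-20L}$. Put $\zeta:=l/L\in(0,L]$. For $\xi\in L^{-1}\Z$,
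\begin{equation}\label{eq:orth}
\int\varphi_l(w)e^{i\xi w}\,dw=\1_{\{\xi=\zeta\}}e^{-\zeta^2/(80L)}.
\end{equation}
A frequency of $\mu_*$ and a frequency of $\mu_m$ add up to $\zeta$ only if they are $-\omega_j$ and $\omega_j+\zeta$ for some $j$. Therefore
\[I_{k,l}=\frac{e^{-\zeta^2/(80L)}}{4J\bar u^2}\sum_{j=1}^Jm_{j,l}\,\Theta_k(\omega_j+\zeta/2)+O(e^{-20L}),\qquad\Theta_k(\omega):=2\Re\int_0^\infty v^{\beta+2k}W(v)e^{i\omega v}\,dv.\]
Let $\omega\ge80L$ and move the contour to $[0,i]\cup(i+\R_+)$. On the segment $|W-1|\le e^{-160L}$. On the half-line $|W(y+i)e^{i\omega(y+i)}|\le e^{-60L}W(y)$. Extending the integral over the segment to $i\R_+$ gives
\[\Theta_k(\omega)=2(-1)^{k+1}\sin(\pi\beta/2)\,\Gamma(\beta+2k+1)\,\omega^{-\beta-2k-1}+O(e^{-20L}).\]
With $z_j:=(\omega_j+\zeta/2)^{-2}$, we thus know $\sum_jm_{j,l}z_j^{(\beta+1)/2}z_j^k$ to within $e^{-18L}$ for all $0\le k<J$. This is a Vandermonde system. As $\omega_j+\zeta/2\le L^3$, its nodes $z_j\in(0,1)$ are $L^{-9}$-separated. The coefficients of each Lagrange polynomial therefore have $\ell^1$-norm at most $(2L^9)^J\le e^{10L}$. Since $z_j^{-(\beta+1)/2}\le L^9$, we obtain each $m_{j,l}$ to within $e^{-7L}$, which determines it.
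\end{proof}

\subsection{Hiding the code in a random design}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $p<1$]
Take an $\varepsilon$-optimal forecaster with $B$ bits. We describe how a sender transmits any message to a receiver, with success probability $1-o(1)$, using $2B+O(K^3)$ bits and shared randomness that is independent of the message. For a uniformly random message and a suitable fixed value of the shared randomness, this forces $2^{2B+O(K^3)}\ge e^{JL^3}/2$, which is the claim.

\emph{The protocol.} Let $n:=\lceil e^{50L}\rceil$. The shared randomness consists of $F^\circ$, $X_{\le T}$ and independent $u_1,\dots,u_n\sim\mu_*$. The sender also draws independent $u_1',\dots,u_n'\sim\mu_m$. Put $s_i:=T-\lfloor Re^{u_i}\rfloor$ and $s_j':=T-\lfloor Re^{u_j'}\rfloor$, and let $S$ and $S'$ be the sets of these sites. Consider the four designs whose missing values in $[1,N]$ are
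\[F^\circ,\qquad F^\circ\cup S,\qquad F^\circ\cup S',\qquad F^\circ\cup S\cup S'.\]
They have the same future $E^+$, and the receiver knows the first two. For the other two, the sender runs the forecaster up to time $T$ and transmits the state and the further bits of Lemma~\ref{lem:read}.

\emph{The designs look random.} Add to a Bernoulli set $F^\circ$ one independent site with law $\pi$. The law of the result has density $\sum_t\pi(t)\1_{\{t\in F^\circ\}}/(1-p)$ with respect to the Bernoulli law. The variance of this density is at most $C\max_t\pi(t)$, which is at most $C/R$ for our sites. Adding the sites one at a time, we see that each of the four designs is within $CnR^{-1/2}$ of Bernoulli$(p)$ sampling in total variation. This is $o(1)$ if $A_1$ is large. The designs are independent of $X$, so both pairs of the sender are good with probability $1-o(1)$.

With probability $1-o(1)$, moreover, the $2n$ numbers $u_i,u_j'$ are $n^{-3}$-separated, the set $F:=F^\infty\setminus\{0\}$ agrees with $F^\circ$ on $[1,N]$, and the event of Lemma~\ref{lem:stationary} occurs. We work on these events. Then $F\cup S\cup S'$ is thin. By Lemmas~\ref{lem:read} and~\ref{lem:local}(iii), the receiver knows
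\[\Delta:=Q^{F\cup S\cup S'}-Q^{F\cup S}-Q^{F\cup S'}+Q^F\]
on $E^+\cap(T,3N/4]$, with an error $\lesssim R^{-20}$.

\emph{The second difference.} Define the measure
\[\nu:=\frac1{n^2}\sum_{i,j=1}^n\kappa(s_i)\kappa(s_j')\,\frac{e^{-\gamma(u_i+u_j')/2}}{|e^{u_i}-e^{u_j'}|^\gamma}\,\bigl(\delta_{(u_i,u_j')}+\delta_{(u_j',u_i)}\bigr)\]
and the functions
\[\chi_{k,l}(u,u'):=e^{2\gamma w}\varphi_l(w)\,v^{4+2k}\Bigl(\frac{2\sinh(v/2)}v\Bigr)^\gamma W(v).\]
These are holomorphic for $|\Im u|,|\Im u'|\le1$, decay rapidly, and have $L^1$-norm at most $e^{CL}$ on each shifted real plane in this region. Shifting contours gives the Fourier bound of Lemma~\ref{lem:deconv}. The mass of $\nu$ is at most $e^Ln^{12}$. So that lemma applies with constants $C_1,C_2$ that do not depend on $A_1$. The constants in the expressions $e^{CL}$ below do not depend on $A_1$ either.

For $z,z'\in[-C_2L,C_2L]$, the receiver takes the sites $x$ and $y$ nearest to $T+Re^z$ and $T+Re^{z'}$ at which $\eta\ge1/2$. The distances between different sites of $S\cup S'$, and from these to $x$ and $y$, lie in $[e^{-CL}R,e^{CL}R]$. For each such pair outside $F$, Lemma~\ref{lem:local}(ii) gives
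\begin{equation}\label{eq:pair}
Q^F(s,s')=q\,\eta(s)\eta(s')|s-s'|^{-\gamma}+O(e^{CL}R^{-\gamma-\delta}).
\end{equation}
Added sites that already lie in $F$ have no effect and have $\kappa=0$, so we discard them. For $O\in\{S,S',S\cup S'\}$, the quotient rule for Schur complements reads
\[Q^{F\cup O}=Q^F-Q^F_{\cdot O}(Q^F_{OO})^{-1}Q^F_{O\cdot}.\]
The diagonal entries of $Q^F_{OO}$ are $\gtrsim1$, and its off-diagonal part has norm at most $e^{CL}R^{-\gamma}$. Expand the inverse to first order in the off-diagonal part. In $\Delta$, all terms that involve only $S$ or only $S'$ cancel, and we are left with
\[\Delta(x,y)=\sum_{s\in S,\,s'\in S'}\frac{Q^F(s,s')\bigl(Q^F(x,s)Q^F(s',y)+Q^F(x,s')Q^F(s,y)\bigr)}{Q^F(s,s)\,Q^F(s',s')}+O(e^{CL}R^{-4\gamma}).\]
By \eqref{eq:pair}, Lemma~\ref{lem:local}(i) and \eqref{eq:cosh}, this becomes
\[\frac{R^{3\gamma}e^{\gamma(z+z')/2}}{q^3n^2\eta(x)\eta(y)}\,\Delta(x,y)=(\varpi^{\otimes2}*\nu)(z,z')+O(e^{CL}R^{-\delta}).\]
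The receiver's error in $\Delta$ is absorbed by the last term, since $3\gamma+\delta<20$. We choose $A_1$ so large that this term is at most $e^{-C_2L}$. Because $|e^u-e^{u'}|=e^w|2\sinh(v/2)|$, Lemma~\ref{lem:deconv} gives the receiver the numbers
\begin{equation}\label{eq:Ustat}
\int\chi_{k,l}\,d\nu=\frac2{n^2}\sum_{i,j=1}^n\kappa(s_i)\kappa(s_j')\,\tau_{k,l}(u_i,u_j')
\end{equation}
to within $e^{-20L}$.

\emph{Decoding.} Given separated positions, the $2n$ values of $\kappa$ are i.i.d.\ by Lemma~\ref{lem:stationary}. If the positions are not separated, replace these values by independent copies of $\kappa(0)$. They are then i.i.d.\ and independent of the positions. The right-hand side of \eqref{eq:Ustat} has mean $2\bar\kappa^2I_{k,l}$. Its variance is at most $8e^{4L}/n$, since each summand is bounded by $e^{2L}$ and summands without a common index are independent. By Chebyshev's inequality, with probability $1-o(1)$ all $JL^2$ of these sums are within $e^{-20L}$ of their means. As $\bar\kappa\ge c$, the receiver knows every $I_{k,l}$ to within $e^{-19L}$, and Lemma~\ref{lem:code} gives the message.
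\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $p=1$]
Now the message $m\in\mathcal A^{L^2}$ is hidden in the values, and all of $X$ is shared. Let $\mu(u):=\1_{[0,\bar u]}(u)\sum_lm_l\cos(lu/L)$, and define $y\in\R^N$, supported before $T$, by
\[y_{T-i}:=\frac1R\int\1_{\{\lfloor Re^u\rfloor=i\}}\,e^{\gamma u/2}\mu(u)\,du.\]
The sender runs the forecaster on $X+y$ up to time $T$ and transmits the state. The receiver continues with $X_{>T}$.

Let $P=\Lambda^\top D\Lambda$ be the precision matrix of $(X_1,\dots,X_N)$, factorised as in Lemma~\ref{lem:read}. Since $f_*\ge c$, we have $\|P\|\le C$. So the laws of $X+y$ and $X$ differ by at most $C|y|_2\le e^{CL}/R$ in total variation. With probability $1-o(1)$, all outputs are therefore within $N\varepsilon$ of the optimal linear forecasts evaluated at $X+y$. Subtracting those evaluated at $X$ gives $(\Lambda y)_{>T}$. As $\Lambda$ is lower triangular, this determines $(Py)_{>T}$, with an error at most $N^C\varepsilon\le1/N$.

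Let $x:=T+\lceil Re^z\rceil$ with $|z|\le C_2L$. Lemma~\ref{lem:local}(iii) with $F=\emptyset$, Lemma~\ref{lem:Q} and \eqref{eq:cosh} give
\[q^{-1}R^{1+\gamma}e^{\gamma z/2}(Py)_x=(\varpi*\mu)(z)+O(e^{CL}/R).\]
By Lemma~\ref{lem:deconv} with $\chi=\varphi_l$ and by \eqref{eq:orth}, the receiver obtains $\frac12e^{-(l/L)^2/(80L)}m_l$ to within $2e^{-20L}$, and hence $m$. There are at least $e^{L^3}$ messages, so $B\ge cL^3$.
\end{proof}

\section{The latent dimension of the PD-NJ-ODE}\label{sec:latent}
One real number of unlimited precision can store any history, so the dimension of a state is meaningful only under some condition on the precision. We consider two such conditions for forecasters with state space $\R^d$. Fix an integer $\varkappa\ge1$. A forecaster is \emph{rounded} if, after each jump, its state is rounded to the nearest point of $N^{-\varkappa}\Z^d\cap[-N^\varkappa,N^\varkappa]^d$. It is \emph{stable} if its state stays in this cube with probability $1-o(1)$ and if, for fixed inputs, every output is an $N^\varkappa$-Lipschitz function of each earlier state. For the PD-NJ-ODE, $d$ counts the latent coordinates, the signature coordinates and the running statistics.

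\begin{cor}\label{cor:latent}
\begin{enumerate}[label=(\roman*)]
\item In the setting of Theorem~\ref{thm:lower}, every rounded or stable $N^{-a}$-optimal forecaster has $d\ge c\log^3N/\log\log N$ if $p<1$, and $d\ge c\log^2N$ if $p=1$.
\item Under Assumption~\ref{ass:1}, there is a rounded PD-NJ-ODE with $d_H=O(\log^3N)$ that is $N^{-a}$-optimal for every observation framework. It needs no signature, and its jump network receives the new observation and its mask, as in the implementation of \citet{krach2022}. For a deterministic design, $d_H=O(\log^2N)$ suffices.
\end{enumerate}
\end{cor}

\begin{proof}
(i) A rounded forecaster uses $O(dK)$ bits. For a stable one, the sender in Section~\ref{sec:lower} transmits the state at time $T$ with $O(K)$ bits per coordinate. This changes each later output by at most $\varepsilon$, which affects only the constants in the proofs.

(ii) Apply Theorem~\ref{thm:upper} with $a+1$ in place of $a$, and label its $2^B$ states by points of $\T_N^{\lceil B/\log_2N\rceil}$. Add one coordinate for the time, and let the vector field be $1$ in this coordinate and $0$ in the others. The readout is needed only on a finite set, where a network approximates it arbitrarily well and is bounded. Networks with a bounded non-constant activation function are dense in $L^2$ of any finite measure \citep[Theorem~1]{hornik1991}. Apply this to $\rho$ and to the sum of the laws of its inputs over the finitely many designs and observation times. After rounding, the network reproduces all states outside an event of arbitrarily small probability.
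\end{proof}

\section{Examples of processes satisfying the assumption}\label{sec:examples}
In the scalar case, Assumption~\ref{ass:1} holds whenever, for some $\alpha>1$, $f$ is holomorphic and asymptotic to a positive multiple of $(\pm\xi)^{-\alpha}$ for large $\xi$ in sectors around the two real half-axes. It suffices to take $c_0$ small and $\Omega$ large.

\begin{example}[Fractional processes]
The assumption holds for FBM with any $H\in(0,1)$. It also holds for the stationary fractional Ornstein--Uhlenbeck process, with $f(\xi)\propto|\xi|^{1-2H}/(\lambda^2+\xi^2)$, which is the model of log-volatility in \citet{gatheral2018}.
\end{example}

\begin{example}[Mat\'ern processes]
Here $f(\xi)\propto(\lambda^2+\xi^2)^{-\nu-1/2}$. Every smoothness $\nu>0$ is covered, not only the half-integers, for which an exact state-space form exists.
\end{example}

\begin{example}[Incomplete observations and filtering]
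Among processes with the same $\iota$, the assumption is preserved by stacking independent processes and by applying a matrix of full row rank. It therefore covers linearly mixed FBMs observed with arbitrary masks. It also covers the pair $(X,X+X')$ of a fractional signal and its observation in independent Brownian or fractional noise $X'$, where the mask never reveals the first coordinate.
\end{example}

\section{Conclusion}
We determined, up to a factor $\log\log N$, the size of the state needed to forecast FBM optimally from randomly sampled observations. Irregular sampling raises the latent dimension from $\log^2N$ to $\log^{3-o(1)}N$ for every architecture, and the additional memory is needed only because the observation times must be remembered. A recurrent jump network attains this order for a broad class of Gaussian processes and for all observation patterns at once.

The results are asymptotic, and the constants were not optimised. The factor $\log\log N$ between the two bounds remains open. The upper bound controls the state, but not the cost of an update or the width of the networks. Finding an update of polylogarithmic cost with the same memory is a natural next step.

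\end{document}
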